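# A Short Proof of the Asano–Williamson Guarantees for MAX SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

In MAX SAT one is given weighted clauses and looks for a truth assignment that satisfies as much weight as possible. Asano and Williamson obtained a performance guarantee of .7846 for this problem, and a guarantee of .8331 provided that an algorithm of Zwick performs as conjectured. We give a short proof of both results, using simpler randomized algorithms. For every fixed $\varepsilon>0$ we obtain $4/5-\varepsilon$ with no hypothesis, and $5/6-\varepsilon$ under the same hypothesis on Zwick's algorithm. The unconditional algorithm combines independent rounding with a random hyperplane that ignores the vector representing "true". Its analysis treats all clauses with two or more literals at once, by evaluating a convex function at the three vertices of a triangle. Every step can be checked by hand.

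## 1 Introduction

An instance of MAX SAT consists of boolean variables $x_1,\dots,x_n$ and a set $\mathcal C$ of clauses, where clause $C_j$ has weight $w_j>0$. We write $x_{n+i}=\bar x_i$ and call $x_1,\dots,x_{2n}$ the *literals*. Each clause $C_j$ is a disjunction of $k_j\ge1$ literals on distinct variables. The *value* of a truth assignment is the total weight of the clauses that it satisfies. A randomized polynomial-time algorithm has *performance guarantee* $\alpha$, and is an *$\alpha$-approximation algorithm*, if on every instance the expected value of its output is at least $\alpha$ times the maximum value.

The guarantee $1/2$ of Johnson [11] was raised to $3/4$ by Yannakakis [13] and by Goemans and Williamson [8], who then reached .7584 with semidefinite programming [9]. After several further improvements, Asano and Williamson [3, Theorem 3.1] proved a guarantee of .7846, and a guarantee of .8331 if the outward rotation algorithm of Zwick [14] performs as conjectured. Their proof has two ingredients. One is a case analysis of independent rounding with a piecewise linear function. The other, needed for .7846, consists of the MAX 2SAT algorithm of Feige and Goemans [7] and the MAX 3SAT algorithm of Karloff and Zwick [12], whose analyses use computer calculations (see [15]).

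Asano [2] simplified the first ingredient. He, and later Avidor, Berkovitch and Zwick [4], improved both constants with further hybrid algorithms. Recently Deng [6] gave two unconditional results. The first, .801, has a self-contained proof that distinguishes the clause lengths $1,\dots,8$ and uses three tables of numerical constants. The second, $5/6$, implies both guarantees of [3], and its proof uses 150,992 certificates checked in Lean. Figure 1 lists these results. On the negative side, exceeding $7/8$ by a constant is NP-hard [10], and so is reaching .8734 if the Unique Games Conjecture holds [5].

| Source | Unconditional | Assuming a conjecture |
|---|---|---|
| Goemans–Williamson [9] | .7584 | |
| Asano–Williamson [3] | .7846 | .8331 |
| Asano [2] | .7877 | .8353 |
| Avidor–Berkovitch–Zwick [4] | .7968 | .8434 |
| Deng [6], Part I | .801 | |
| Deng [6], Part II (computer-assisted) | $5/6$ | |
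| this paper | $4/5-\varepsilon$ | $5/6-\varepsilon$ |

*Figure 1: Performance guarantees for MAX SAT. The last row makes the same assumption as [3].*

In this paper we prove the two guarantees of Asano and Williamson by a much shorter argument. We do not analyze their particular rounding procedures. We replace them by simpler ones, which apply to every feasible solution of their relaxation and recover a larger guaranteed fraction of its objective value. Our constants do not improve on Deng's, and our second result keeps the hypothesis of [3]. The contribution is the proof.

To explain the idea, recall that the relaxation provides a unit vector $v_i$ for each literal and a unit vector $v_0$ that stands for "true". The usual hyperplane rounding makes a literal true when $v_i$ falls on the same side of a random hyperplane as $v_0$. We ignore $v_0$ and declare a random side to be true. All literals of a clause are then false exactly as often as all of them are true. So every clause, however long, is satisfied with probability at least $1/2$, and the standard MAX CUT estimate gives a gain above $1/2$. The price is that a unit clause gets only $1/2$. Independent rounding can make up for this, because it can be tuned to favor unit clauses while keeping the ratio $3/4$ on all others.

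As a result, the unconditional proof needs no MAX 2SAT or MAX 3SAT algorithm, no rotation of vectors and no numerical table. Apart from the solvability of semidefinite programs, it quotes only the basic fact about random hyperplanes stated in Section 2. The conditional proof uses the same estimate for independent rounding and compares it with the numbers supplied by the hypothesis.

The components have earlier sources. The rounding function in Section 2 and the bound (6) are due to Asano [2], following the exponential rounding of [8]. The relaxation is from [9]. Andersson and Engebretsen [1] bounded the probability that a hyperplane splits a set by counting separated pairs. Deng [6] also works with pairs, and his $5/6$ algorithm gives weight .022 to a branch, called PerpGW, that appears related to our hyperplane rounding. What we add is the combination of the two roundings and its analysis.

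Section 2 analyzes the two roundings separately. Section 3 gives the relaxation, the algorithms and the proof of the main theorem.

## 2 Two Rounding Algorithms

Let $v_0,v_1,\dots,v_{2n}$ be unit vectors with $v_{n+i}=-v_i$ for $1\le i\le n$. Put $y_i=(1+v_0\cdot v_i)/2$, so that $0\le y_i\le 1$ and $y_{n+i}=1-y_i$. If $I_j$ is the set of indices of the literals of $C_j$, let

$$
S_j=\sum_{i\in I_j}y_i,
\qquad
D_j=\sum_{\substack{i,l\in I_j\\ i<l}}\frac{1-v_i\cdot v_l}{2}\ \ge 0 .
$$

**Independent rounding with parameter $a$.** Let $\frac12<a<1$ and $\lambda=2\ln(2a)$, so that $a^2e^{-\lambda}=\frac14$. Define

$$
f(y)=
\begin{cases}
1-ae^{-\lambda y} & \text{if } 0\le y\le \frac12,\\[2pt]
ae^{-\lambda(1-y)} & \text{if } \frac12\le y\le 1 .
\end{cases}
$$

Both expressions equal $\frac12$ at $y=\frac12$. Independently for $i=1,\dots,n$, make $x_i$ true with probability $f(y_i)$. Since $f(y)+f(1-y)=1$, every literal $x_i$, negated or not, is true with probability $f(y_i)$.

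**Unoriented hyperplane rounding.** Choose a uniformly random unit vector $r$, and for $i=1,\dots,n$ make $x_i$ true if and only if $r\cdot v_i>0$. With probability one, the same rule describes the negated literals.

We use the following fact of Goemans and Williamson [9, Section 3], with their constant .878 weakened to $7/8$. If two unit vectors $u,v$ form an angle $\theta$, then $r\cdot u$ and $r\cdot v$ have opposite signs with probability

$$
\frac{\theta}{\pi}\ \ge\ \frac78\cdot\frac{1-u\cdot v}{2}. \tag{1}
$$

The next two theorems contain all that we need about these roundings.

**Theorem 2.1** Independent rounding with parameter $a$ leaves a clause $C_j$ with $k$ literals unsatisfied with probability at most $a^ke^{-\lambda S_j}$. Moreover, $f(y)\ge y$ for $0\le y\le\frac12$, while for $\frac12\le y\le1$,

$$
f(y)\ge a\bigl(1-\lambda(1-y)\bigr)
\qquad\text{and}\qquad
f(y)\ge \frac{e\lambda}{4a}\,y. \tag{2}
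$$

**Theorem 2.2** Unoriented hyperplane rounding leaves a clause $C_j$ with $k$ literals unsatisfied with probability at most

$$
\frac12-\frac{7D_j}{4k^2}.
$$

**Proof of Theorem 2.1:** The positive numbers $ae^{-\lambda y}$ and $ae^{-\lambda(1-y)}$ have product $\frac14$, so their sum is at least 1. Hence $1-f(y)\le ae^{-\lambda y}$ on all of $[0,1]$. Multiplying over the literals of $C_j$ gives the first claim.

On $[0,\frac12]$ the function $f$ is concave, with $f(0)>0$ and $f(\frac12)=\frac12$, so $f(y)\ge y$ there. On $[\frac12,1]$ we have

$$
f(y)=ae^{-\lambda(1-y)}=\frac{e}{4a}\,e^{\lambda y-1}.
$$

Applying $e^t\ge1+t$ to each of these two expressions gives (2). $\square$

**Proof of Theorem 2.2:** Let $T$ be the number of true literals of $C_j$, and let $P=\Pr[T=0]$. Replacing $r$ by $-r$ shows that $\Pr[T=k]=P$ as well. The hyperplane separates $T(k-T)$ pairs of literals of $C_j$. This number is at most $k^2/4$, and it is zero when $T=0$ or $T=k$. Summing (1) over the pairs, we get

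$$
\frac78D_j\ \le\ \mathbf E\,[T(k-T)]\ \le\ \frac{k^2}{4}\,(1-2P),
$$

which is the claim. $\square$

## 3 The Simplified Approximation Algorithms

### 3.1 The relaxation

In the notation of Section 2, we use the following relaxation from [9].

$$
(R)\qquad
\begin{array}{lll}
\max & \displaystyle\sum_{C_j\in\mathcal C}w_jz_j & \\[10pt]
\text{s.t.} & S_j\ge z_j & \forall C_j\in\mathcal C\\[2pt]
& D_j\ge (k_j-1)(2z_j-S_j) & \forall C_j\in\mathcal C\\[2pt]
& 0\le z_j\le1 & \forall C_j\in\mathcal C\\[2pt]
& \|v_i\|=1 & 0\le i\le 2n\\[2pt]
& v_{n+i}=-v_i & 1\le i\le n.
\end{array}
$$

To see that $(R)$ is a relaxation, take a truth assignment and put $v_i=v_0$ for the true literals and $v_i=-v_0$ for the false ones. If $C_j$ has $t$ true literals, put $z_j=\min\{t,1\}$. Then $S_j=t$ and $D_j=t(k_j-t)$. The second constraint is an equality for $t\le 1$, and its right side is at most zero for $t\ge2$. The other constraints clearly hold, and the objective equals the value of the assignment.

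The first two constraints of $(R)$ are constraints (23) and (25) of the relaxation $(AW)$ in [3], rearranged. (The second is vacuous for unit clauses.) Thus every feasible solution of $(AW)$ is feasible for $(R)$.

For the conditional result only, we add the polynomially many valid constraints of Zwick's semidefinite relaxation [14], which are denoted $Canon(v,z)\ge b$ in [3]. We call the resulting program $(R')$. Every feasible solution of $(AW)$ is feasible for $(R')$ too.

### 3.2 The algorithms

Zwick's rounding replaces the Gram matrix $Y$ of $v_0,\dots,v_n$ by $(\cos^2\beta)Y+(\sin^2\beta)I$, where $\beta=.4555$. It takes vectors $u_0,\dots,u_n$ with this new Gram matrix, and makes $x_i$ true when $u_i$ and $u_0$ lie on the same side of a random hyperplane. The assumption in [3, Section 3.3] that this rounding performs as conjectured is the following.

**Hypothesis Z.** On a solution satisfying Zwick's constraints, Zwick's rounding satisfies each clause $C_j$ with $k$ literals with probability at least $\alpha_kz_j$. Here $\alpha_k\ge.7977$ for all $k\ge1$, and for small $k$ the $\alpha_k$ are the values computed by Zwick and listed in [3, Appendix A].

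The values that we need are reproduced, rounded down, in Appendix A. Our two algorithms are as follows.

**Algorithm (1)** Given a feasible solution of $(R)$, run independent rounding with $a=10/11$ and unoriented hyperplane rounding. Return the better assignment.

**Algorithm (2)** Given a feasible solution of $(R')$, run independent rounding with $a=13/14$ and Zwick's rounding. Return the better assignment.

### 3.3 Analysis

**Theorem 3.1** Let $W=\sum_j w_jz_j$ be the objective value of the given feasible solution.

1. The output of Algorithm (1) has expected value at least $\frac45W$.
2. If Hypothesis Z holds, the output of Algorithm (2) has expected value at least $\frac56W$.

Applied to an optimal solution of $(AW)$, the theorem gives inequalities (32) and (33) of [3] for our algorithms, with $\frac45>.7846$ and $\frac56>.8331$ as the constants. As usual [9], for fixed $\varepsilon>0$ a feasible solution of $(R)$ or $(R')$ with value at least $1-\varepsilon$ times the optimum can be found in polynomial time. We therefore obtain the performance guarantee $\frac45-\varepsilon$, and $\frac56-\varepsilon$ under Hypothesis Z. The choice $\varepsilon=10^{-4}$ gives both guarantees of Asano and Williamson.

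**Proof of Theorem 3.1:** The better of two assignments is at least as good as a random choice between them. So it suffices to exhibit a random choice that satisfies every clause $C_j$ with probability at least $\frac45z_j$ in Part 1, and at least $\frac56z_j$ in Part 2. Fix a clause with $k$ literals and drop the index $j$.

*Part 1.* Choose independent rounding with probability $\frac{11}{15}$ and hyperplane rounding with probability $\frac4{15}$. Here $a=\frac{10}{11}$ and $\lambda=2\ln\frac{20}{11}=1.195\ldots<\frac65$.

Suppose that $k=1$, and write $y=S\ge z$. The hyperplane satisfies the clause with probability $\frac12$. If $y\le\frac12$, both roundings therefore satisfy it with probability at least $y$. If $y\ge\frac12$, the first inequality in (2) shows that it is satisfied with probability at least

$$
\frac{11}{15}\cdot\frac{10}{11}\Bigl(1-\frac65(1-y)\Bigr)+\frac4{15}\cdot\frac12=\frac45\,y\ \ge\ \frac45\,z .
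$$

Now suppose that $k\ge2$, and put $s=\min\{S,2z\}$. Then $S\ge s$, and the constraints of $(R)$, together with $D\ge0$, give

$$
z\le s\le 2z\qquad\text{and}\qquad D\ge(k-1)(2z-s).
$$

By Theorems 2.1 and 2.2, the clause is unsatisfied with probability at most

$$
\frac1{15}\Bigl(11a^ke^{-\lambda s}+2-\frac{7(k-1)}{k^2}(2z-s)\Bigr).
$$

This is at most $1-\frac45z$ precisely when

$$
H(s,z):=11a^ke^{-\lambda s}-\frac{7(k-1)}{k^2}(2z-s)+12z\ \le\ 13. \tag{3}
$$

The function $H$ is convex, and $(s,z)$ lies in the triangle with vertices $(0,0)$, $(2,1)$ and $(1,1)$. It is therefore enough to check (3) at these three points. Since $e^{-\lambda}=1/(4a^2)$ and $k\ge2$,

$$
H(0,0)=11a^k<13,
\qquad
H(2,1)\le\frac{11}{16a^2}+12=\frac{1331}{1600}+12<13. \tag{4}
$$

For the last vertex, Bernoulli's inequality gives $(11/10)^{k-2}\ge1+(k-2)/10$, that is, $a^{k-2}\le 10/(k+8)$. Hence

$$
\begin{aligned}
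13-H(1,1)&=1+\frac{7(k-1)}{k^2}-\frac{11}{4}a^{k-2}\\
&\ge 1+\frac{7(k-1)}{k^2}-\frac{55}{2(k+8)}
=\frac{(k-2)(2k^2-21k+56)}{2k^2(k+8)}\ \ge\ 0,
\end{aligned} \tag{5}
$$

because $2k^2-21k+56$ has discriminant $-7$. This proves Part 1.

*Part 2.* Choose independent rounding with probability $\frac13$ and Zwick's rounding with probability $\frac23$. Here $a=\frac{13}{14}$ and $\lambda=2\ln\frac{13}{7}>1.238$, so $e\lambda/(4a)>.905$.

By Theorem 2.1, $f(y)\ge.905\,y$ on all of $[0,1]$. If $k=1$, the clause is thus satisfied with probability at least $\frac13(.905+2\cdot.7977)z\ge\frac56z$.

If $k\ge2$, then Theorem 2.1, the constraint $S\ge z$ and the concavity of $1-a^ke^{-\lambda z}$ on $0\le z\le1$ show that independent rounding satisfies the clause with probability at least

$$
1-a^ke^{-\lambda z}\ \ge\ \bigl(1-a^ke^{-\lambda}\bigr)z=\Bigl(1-\frac{a^{k-2}}4\Bigr)z. \tag{6}
$$

It remains to see that $\frac13\bigl(1-\frac14a^{k-2}\bigr)+\frac23\alpha_k\ge\frac56$, or equivalently

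$$
\alpha_k\ \ge\ \frac34+\frac18\Bigl(\frac{13}{14}\Bigr)^{k-2}. \tag{7}
$$

The right side decreases with $k$ and is less than $.795$ at $k=16$. So for $k\ge16$, (7) follows from $\alpha_k\ge.7977$. For $2\le k\le15$ the two sides are compared in Appendix A. $\square$

## Appendix

### A The Values in Hypothesis Z

The middle column gives Zwick's values from [3, Appendix A]. They are part of Hypothesis Z and are used only in Part 2 of Theorem 3.1.

| $k$ | $\alpha_k$, rounded down | right side of (7), rounded up |
|---|---|---|
| 2 | .879 | .875 |
| 3 | .875 | .867 |
| 4 | .864 | .858 |
| 5 | .855 | .851 |
| 6 | .846 | .843 |
| 7 | .839 | .837 |
| 8 | .833 | .831 |
| 9 | .828 | .825 |
| 10 | .824 | .820 |
| 11 | .820 | .815 |
| 12 | .817 | .810 |
| 13 | .814 | .806 |
| 14 | .812 | .802 |
| 15 | .810 | .798 |
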